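\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\renewenvironment{proof}{{\par\noindent\itshape Proof.}\ \rmfamily}{\hfill$\blacksquare$\par}

\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BV}{\mathbb{V}}
\newcommand{\BN}{\mathbb{N}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\EDL}{\textbf{EDL}}
\newcommand{\lr}[1]{\langle #1 \rangle}

\begin{document}
\title{Undecidability of Local Partial Dependency under a Single Functional Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Local Partial Dependency under a Single Law}
\institute{}
\maketitle

\begin{abstract}
Wang's \textit{local} partial dependency operator records the result of a control variable experiment: at the present state, $y$ can be changed by changing one input alone. We study this operator when $y$ is a function of finitely many named inputs, which vary freely over value sets that are not fixed in advance. Each state then determines the set of inputs on which $y$ locally depends. We prove that it is undecidable whether a given family of sets is the family obtained in this way from some function. This remains so if the value sets must be finite, $y$ is two-valued, the sets have at most $19$ elements, and at most three inputs take more than three values. Hence dependence epistemic logic is undecidable over these models, already for dependencies between single variables, and its validities over the finite ones are not recursively enumerable. Three unbounded inputs are necessary: when $y$ and all but two inputs have a bounded number of values, the whole logic is decidable over these models.
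\end{abstract}

\section{Introduction}

Epistemic logics of ``knowing value'' \cite{Inspection} and of knowing a functional dependency \cite{Ding} were followed by Wang's dependence epistemic logic $\EDL$ \cite{Wang}, which formalizes the method of control variables. Its formula $\D_l(x,y)$ says that, starting from the current world, $x$ and $y$ can change together while everything else stays fixed. Wang axiomatized the sub-language with only the global version $\D_g$ of this operator, and listed decidability among the questions for further study.

Wang's models allow arbitrary sets of physically possible worlds, but the situation that motivates them is more specific. There are several inputs which an experimenter can set at will, and one outcome $y$ determined by them through an unknown law. This is also the form of a single structural equation \cite{Halpern}. We call such models \textit{factorial}, and our results concern them alone. At each setting of the inputs, the experimenter varies one input at a time and writes down those which affect $y$. We call this set the \textit{pattern} of the setting, and the family of all patterns the \textit{spectrum} of the law. The most basic question about the method is which reports are consistent: given a family of sets, is it the spectrum of some law?

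We prove that no algorithm answers this question. More strongly, no algorithm separates the families which are not spectra at all from the spectra of finite laws with a two-valued outcome, at most three inputs with more than three values, and patterns of size at most $19$. It follows that $\EDL$ is undecidable over factorial models, that it has no recursive axiomatization over the finite ones, and that the number of values needed to realize a spectrum has no computable bound. These statements assume that all inputs are named. If hidden inputs are allowed, we obtain undecidability when the outcome is the truth value of a proposition of the language. In the other direction, $\EDL$ is decidable over factorial models in which the outcome and all but two inputs have a bounded number of values.

The closest earlier results concern other local logics of dependence. The logic of functional dependence of Baltag and van Benthem is decidable \cite{LFD}, and becomes undecidable with equality or independence atoms, see Gr\"adel and P\"utzst\"uck \cite{Local}. Undecidability is also known for three-dimensional products of modal logics \cite{Maddux,Products}, which we discuss in Remark \ref{prodre}, and for the implication problem of probabilistic conditional independence \cite{Li,Yashfe}. Those problems offer many relations with nested quantifiers, or atoms about groups of variables. In a spectrum there is one function, its values are not shown, and each test concerns one input. For Boolean functions, the largest size of a pattern is the well-studied \textit{sensitivity}. By Simon's theorem, a Boolean function of sensitivity $k$ depends on at most $k4^k$ inputs \cite{Simon,Wellens}. So with two-valued variables there are only finitely many spectra with patterns of size at most $19$, up to renaming and idle inputs. To our knowledge, the realizability of spectra over unrestricted value sets has not been considered before.

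Section \ref{preli} fixes the language and the models, and Section \ref{examp} gives three small examples. In Section \ref{tilin} we encode tilings, on the assumption that the value of the outcome can be observed. Section \ref{undec} removes this assumption and proves the main theorem. Section \ref{decid} treats two unbounded inputs, and Section \ref{concl} lists the remaining questions.

\section{Preliminaries}\label{preli}

\begin{definition}[Language and Semantics \cite{Wang}]
Given propositions $\BP$ and variables $\BV$, the formulae of $\EDL$ are
\begin{align*}
  \varphi::=\top\mid p\mid\neg\varphi\mid(\varphi\land\varphi)\mid\K\varphi\mid\G\varphi\mid\D_g(X,Y)\mid\D_l(X,Y)
\end{align*}
with $p\in\BP$ and finite $X,Y\subseteq\BV$. A model has a set of worlds, a set of variables $V\supseteq\BV$, and two equivalence relations $\sim$ and $\approx$ on worlds. Each world assigns truth values to $\BP$ and natural numbers to $V$. The operators $\K$ and $\G$ are the box modalities of $\sim$ and $\approx$. The formula $\D_l(X,Y)$ holds at $s$ iff some $t\approx s$ agrees with $s$ on $V\setminus(X\cup Y)$, differs from $s$ somewhere on $X$, and differs from $s$ somewhere on $Y$. The formula $\D_g(X,Y)$ is equivalent to $\neg\G\neg\D_l(X,Y)$.
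\end{definition}

\begin{definition}[Law]
A law on a finite set $N$ of inputs is a function $f:\prod_{j\in N}A_j\to\BN$, where the $A_j$ are nonempty countable sets, identified with subsets of $\BN$ when needed. It is finite if all the $A_j$ are finite. The elements of the product are called points.
\end{definition}

\paragraph{\textbf{Notation}} We write $s[j\mapsto\alpha]$ for the point $s$ with its $j$-th value replaced by $\alpha$. The \textit{$j$-line} through $s$ is $\{s[j\mapsto\alpha]\mid\alpha\in A_j\}$. A set of points is called \textit{constant} if the law is constant on it. Braces around singletons are dropped in formulae.

\begin{definition}[Pattern and Spectrum]
The pattern of a point $s$ is
\begin{align*}
  I_f(s)=\{j\in N\mid\text{the $j$-line through $s$ is not constant}\}.
\end{align*}
The spectrum of $f$ is the family of the patterns of all its points. We omit the subscript when the law is clear.
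\end{definition}

All points of a $j$-line agree on whether $j$ belongs to their pattern. We use this fact without further mention.

\begin{definition}[Factorial Model]
Let $N$ be finite and $y\notin N$. A model is factorial if $V=\BV=N\cup\{y\}$ and, for each $\approx$ class, the assignments to $V$ that occur in the class form exactly the graph of a law on $N$, with $y$ as its value. In all decision problems, $N$ is part of the instance.
\end{definition}

Different classes may have different laws, so the agent need not know the law. Conversely, each law gives a factorial model whose worlds are its points, with $\approx$ universal and $\sim$ the identity. For $I\subseteq N$ and a family $\F$ of subsets of $N$, put
\begin{align*}
  \chi_I&=\bigwedge_{j\in I}\D_l(j,y)\land\bigwedge_{j\in N\setminus I}\neg\D_l(j,y),&
  \sigma_\F&=\G\bigvee_{I\in\F}\chi_I\land\bigwedge_{I\in\F}\neg\G\neg\chi_I.
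\end{align*}

\begin{lemma}[Pattern Lemma]\label{patle}
Consider a world of a factorial model whose class has the law $f$ and whose inputs form the point $s$. Then $\chi_I$ holds there iff $I_f(s)=I$, and $\sigma_\F$ holds there iff $\F$ is the spectrum of $f$.
\end{lemma}

\begin{proof}
By the semantics, $\D_l(j,y)$ holds iff $f(s[j\mapsto\alpha])\neq f(s)$ for some $\alpha\in A_j$, that is, iff $j\in I_f(s)$. Every point of $f$ occurs in the class.
\end{proof}

\begin{remark}[Hidden Inputs]\label{hidre}
A factorial model \textit{with hidden inputs} is defined in the same way, except that its laws may have finitely many further inputs in $V\setminus\BV$. In such models $\sigma_\F$ is satisfiable for every nonempty $\F$: let a hidden input select $I\in\F$, and let $y$ be the parity of the two-valued inputs in $I$. So the spectrum problem is only of interest when all inputs are named. We return to hidden inputs in Corollary \ref{hidco}.
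\end{remark}

\begin{remark}[Connection to Product Logics]\label{prodre}
The points of a law form a product frame, with one equivalence relation for each input. In the product logic $\mathbf{S5}^3$, one builds a grid by labelling pairs of coordinates and composing the labels through the third coordinate, cf.\ \cite{Maddux,Products}. The last step of Section \ref{tilin} uses this standard idea. The difficulty lies in getting there. A pattern carries only one bit about each line through the point. Moreover, no single pattern forces any other to occur, because $\{I\}$ is the spectrum of a parity function.
\end{remark}

\section{Examples}\label{examp}

\subsection{Two Ways into a Room}

In Wang's door example \cite{Wang}, one can enter a room iff the door is open or one has the key. The law is $y=x_1\lor x_2$, and its four points have the patterns $\{x_1,x_2\}$, $\{x_1\}$, $\{x_2\}$ and $\emptyset$. The first pattern is forced by the next two. With two inputs, a nonconstant $x_1$-line always crosses a nonconstant $x_2$-line, and so
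\begin{align*}
  \D_g(x_1,y)\land\D_g(x_2,y)\to\neg\G\neg(\D_l(x_1,y)\land\D_l(x_2,y))
\end{align*}
is valid over factorial models with $N=\{x_1,x_2\}$.

\subsection{An Impossible Report}

A laboratory studies three inputs. It reports that exactly two of them matter at each setting, and that all three pairs occur. No law fits this report. Indeed, every point would lie on exactly one constant line, and there would be constant lines
\begin{align*}
  (*,\beta_1,\gamma_1),\qquad(\alpha_2,*,\gamma_2),\qquad(\alpha_3,\beta_3,*).
\end{align*}
Each of the three lines through $(\alpha_3,\beta_1,\gamma_2)$ meets one of these in another direction. So none of the three can be constant, a contradiction. If the laboratory adds the pattern $\emptyset$, its report becomes the spectrum of the majority function.

\subsection{A Third Value}\label{third}

Let $x_1\in\{0,1,2\}$ and $x_2\in\{0,1\}$. Put $y=x_1$ if $x_1\neq 2$, and $y=x_2$ otherwise. The spectrum is $\{\{x_1\},\{x_1,x_2\}\}$. It cannot be obtained with all variables two-valued. In that case, an input $x_1$ which always matters gives $y=x_1\oplus g(x_2)$, and then $x_2$ matters everywhere or nowhere. Thus a spectrum carries information about the number of values, although it mentions none of them.

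\section{Tiling}\label{tilin}

\begin{definition}[Tile Set]
A tile set is $\T=\lr{L,H_0,H_1}$, where $L$ is finite and nonempty and $H_0,H_1\subseteq L\times L$. Let
\begin{align*}
  \delta_0=(1,0),\qquad\delta_1=(0,1),\qquad\delta_2=(-1,-1).
\end{align*}
A tiling is a map $\tau:\BZ^2\to L$ with $(\tau(c),\tau(c+\delta_d))\in H_d$ for all $c\in\BZ^2$ and $d\in\{0,1\}$. It is periodic if it is invariant under translation by $n\delta_0$ and $n\delta_1$ for some $n\geqslant 1$.
\end{definition}

We rely on the following classical results, see also \cite{Classical}.

\begin{theorem}[Berger \cite{Berger}, Gurevich and Koryakov \cite{Koryakov}]\label{berth}
The set of tile sets that have a tiling is $\Pi^0_1$-complete. No decidable set contains all tile sets with a periodic tiling while excluding all tile sets without a tiling.
\end{theorem}

Fix $\T$. Throughout this section, $a$ ranges over the integers modulo $3$, $d$ over $\{0,1,2\}$, and $\ell$ over $L$. The set of inputs is $N_\T=P\cup R\cup Z\cup\{b,e,m,u\}$, where
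\begin{align*}
  P=\{x_0,x_1,x_2\},\qquad R=\{r_{a,d}\}_{a,d},\qquad Z=\{z_{a,\ell}\}_{a,\ell}.
\end{align*}

In the intended law, the values of $x_a$ are positions in the plane and all other inputs are switches. At suitable points with outcome $0$, the switch $r_{a,d}$ matters iff $x_{a+1}=x_a+\delta_d$, and $z_{a,\ell}$ matters iff $x_a$ carries the tile $\ell$. The input $b$ detects that all of $R$ is off, and $e$ enables the tile switches. The input $m$ lets all of $R$ matter at once, and $u$ detects that $m$ is on. The rules below have to enforce enough of this behaviour for arbitrary value sets.

\begin{definition}[Key and Scope]
The inputs in $R\cup Z\cup\{b,u\}$ are called keys. Their scopes are
\begin{align*}
  \mathrm{sc}(b)&=R\cup\{b\}, & \mathrm{sc}(r_{a,d})&=R\cup\{b,m,x_a,x_{a+1}\},\\
  \mathrm{sc}(u)&=\{u,m\}, & \mathrm{sc}(z_{a,\ell})&=\{z_{a,\ell},e,x_a\}.
\end{align*}
\end{definition}

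\begin{definition}[Legal]\label{legal}
Let $I\subseteq N_\T$. The pair $(1,I)$ is legal iff:
\begin{description}
  \item[A1] If $k\in I$ is a key, then $I\subseteq\mathrm{sc}(k)$.
  \item[A2] If $u\in I$, then $m\in I$. If $I\cap Z\neq\emptyset$, then $e\in I$.
  \item[A3] If $e\in I$, then $m\notin I$ and $|I\cap P|\leqslant 1$.
  \item[A4] If $m\in I$ and $I\cap R\neq\emptyset$, then $I\cap P\neq\emptyset$.
\end{description}
The pair $(0,I)$ is legal iff:
\begin{description}
  \item[B1] If $m\in I$, then $u\notin I$. If $e\in I$, then $I\cap Z=\emptyset$.
  \item[B2] Either $I\cap Z=\emptyset$, or for each $a$ there is exactly one $\ell$ with $z_{a,\ell}\in I$.
  \item[B3] If $b\in I$ and $I\cap Z=\emptyset$, then $I\cap P=\emptyset$.
  \item[B4] If $b\notin I$ and $I\neq\emptyset$, then $|I\cap P|\geqslant 2$.
  \item[B5] If $b\in I$, $u\notin I$, $\{d,d',d''\}=\{0,1,2\}$ and $r_{a,d},r_{a+1,d'}\in I$, then $r_{a+2,d''}\in I$.
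  \item[B6] If $b\in I$, $u\notin I$, $d\in\{0,1\}$ and $r_{a,d},z_{a,\ell},z_{a+1,\ell'}\in I$, then $(\ell,\ell')\in H_d$.
\end{description}
A legal pair $(v,I)$ is initial iff $v=0$, $R\cup\{b,u\}\subseteq I$, $I\cap Z\neq\emptyset$ and $I\cap P=\emptyset$.

A law $h$ on $N_\T$ is legal iff its values lie in $\{0,1\}$ and $(h(s),I(s))$ is legal for every point $s$. A point is initial iff its pair is. We speak of $0$-points and $1$-points according to the value of $h$.
\end{definition}

Notice that $(0,\emptyset)$ and $(1,\emptyset)$ are both legal.

\begin{theorem}[Tiling Theorem]\label{tilth}
\begin{enumerate}
  \item If $\T$ has a tiling, then there is a legal law with an initial point, in which all inputs outside $P$ are two-valued and all patterns have size at most $17$. If the tiling is periodic, this law can be chosen finite.
  \item If some legal law has an initial point, then $\T$ has a tiling.
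\end{enumerate}
\end{theorem}

We prove the first part directly. The second part will follow from a series of lemmas.

\medskip
\begin{proof}
(Part 1.) Let $\tau$ be a tiling and $G=\BZ^2$. If $\tau$ is periodic, take instead $G=(\BZ/n\BZ)^2$, where $n$ is a period divisible by $3$. Form three disjoint copies of $G$, each tiled by $\tau$. The values of $x_a$ are the elements $(i,j)$ of these copies with $i+j\equiv a\pmod 3$. Adding $\delta_d$ within each copy is a bijection from the values of $x_a$ to those of $x_{a+1}$. The other inputs take values in $\{0,1\}$. Let $h$ be the disjunction of the following \textit{terms}, for all $a,d,\ell$:
\begin{align*}
  &T_{a,d}=r_{a,d}\land\Big([x_{a+1}=x_a+\delta_d]\lor\big(m\land\textstyle\bigvee_{d'}[x_{a+1}=x_a+\delta_{d'}]\big)\Big),\\
  &b\land\textstyle\bigwedge_{r\in R}\neg r,\qquad\quad u\land m,\qquad\quad z_{a,\ell}\land e\land[\tau(x_a)=\ell].
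\end{align*}
All terms are nondecreasing in $m$ and in $e$.

Consider a $1$-point with pattern $I$. A true term stays true when an input that does not occur in it is changed. Hence \textit{every member of $I$ occurs in every true term}. This gives A1, A3 and $|I|\leqslant 10$.

If $u\in I$, then $u\land m$ is the only true term, and setting $m=0$ makes $h$ zero. If $z_{a,\ell}\in I$, the same holds for its term and $e$. This gives A2.

If $m,r_{a,d}\in I$, then $T_{a,d}$ is the only true term. Move $x_a$ to the same position in a copy of $G$ that contains neither $x_{a+1}$ nor $x_{a+2}$. Now all $T_{a,d'}$ and $T_{a+2,d'}$ are false, and the other terms keep their values. So $x_a\in I$, which gives A4.

Next consider a $0$-point with pattern $I$. All terms are false, and each of $b,u,z_{a,\ell}$ occurs in only one term. Therefore:
\begin{itemize}
  \item $b\in I$ iff all inputs in $R$ are $0$;
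  \item $u\in I$ iff $m=1$;
  \item $z_{a,\ell}\in I$ iff $e=1$ and $\tau(x_a)=\ell$.
\end{itemize}
By monotonicity, $m\in I$ implies $m=0$, and $e\in I$ implies $e=0$. Now B1 and B2 follow. Under the hypothesis of B3, $e$ and all of $R$ are $0$, so changing an input in $P$ makes no term true.

If $b\notin I$, then some $r_{a,d}$ is $1$. We can make $T_{a,d}$ true by changing $x_a$ alone, and also by changing $x_{a+1}$ alone. This gives B4.

If $b\in I$ and $u\notin I$, then $m$ and all of $R$ are $0$, so $r_{a,d}\in I$ iff $x_{a+1}=x_a+\delta_d$. Thus B5 follows from $\delta_0+\delta_1+\delta_2=0$, and B6 from the tiling condition.

By B1 and B2, the pattern of a $0$-point contains at most one of $m,u$ and at most three members of $Z\cup\{e\}$. Since $|P\cup R\cup\{b\}|=13$, its size is at most $17$.

Finally, take $x_0=(0,0)$, $x_1=(1,0)$ and $x_2=(1,1)$ in one copy, with $m=e=1$ and all other inputs $0$. This point is initial.
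\end{proof}

\medskip
For Part 2, fix a legal law $h$ with an initial point $s_*$. Nothing is assumed about its value sets.

\begin{lemma}[Transport Lemma]\label{trale}
Let $k$ be a key and $j\notin\mathrm{sc}(k)$. If $s$ and $t$ are $0$-points on one $j$-line, then $k\in I(s)$ iff $k\in I(t)$.
\end{lemma}

\begin{proof}
Suppose $k\in I(s)$, and choose $\alpha$ with $h(s[k\mapsto\alpha])=1$. The pattern of this point contains $k$, so by A1 it does not contain $j$. Hence $h(t[k\mapsto\alpha])=1$. As $h(t)=0$, we get $k\in I(t)$. The converse is symmetric.
\end{proof}

\medskip
We refer to this lemma as \textit{transport along $j$}. It lets many bits be compared along one line.

\begin{definition}[Sheet]
A sheet is a set of points obtained by fixing all inputs outside $P$ and letting $x_0,x_1,x_2$ vary. A point $s$ is quiet iff $h(s)=0$, $b\in I(s)$ and $I(s)\cap Z=\emptyset$. A sheet is quiet iff all its points are.
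\end{definition}

\begin{lemma}[Sheet Lemma]\label{shele}
Two $0$-points on one $x_a$-line agree on whether their pattern contains $b$, whether it contains $u$, and whether it meets $Z$. A sheet with one quiet point is quiet.
\end{lemma}

\begin{proof}
By B2, the pattern of a $0$-point meets $Z$ iff it contains $z_{a+1,\ell}$ for some $\ell$. The input $x_a$ lies outside the scopes of $b$, $u$ and $z_{a+1,\ell}$, so transport gives the first claim. By B3, every $x_a$-line through a quiet point consists of $0$-points, and these are quiet by the first claim. Three such steps reach the whole sheet.
\end{proof}

\begin{lemma}[Switch Lemma]\label{swile}
Let $s$ be a $0$-point.
\begin{enumerate}
  \item If $u\in I(s)$, then some $s[m\mapsto\mu]$ is a $0$-point whose pattern omits $u$.
  \item If $I(s)$ meets $Z$, then some $s[e\mapsto\varepsilon]$ is a $0$-point whose pattern is disjoint from $Z$.
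\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, choose a $1$-point $s_1=s[u\mapsto\alpha]$. By A2, $m\in I(s_1)$, so there is a $0$-point $s_2=s_1[m\mapsto\mu]$. Since $m\in I(s_2)$, B1 gives $u\notin I(s_2)$. Thus the $u$-line through $s_2$ is constant, and it contains $s[m\mapsto\mu]$.

For the second claim, take $z\in I(s)\cap Z$ and argue in the same way with $z,e$ in place of $u,m$. This time B1 shows that $I(s_2)$ is disjoint from $Z$. The point $s[e\mapsto\varepsilon]$ lies on the constant $z$-line through $s_2$. So it is a $0$-point whose pattern omits $z$, and transport along $z$ shows that it omits the other members of $Z$.
\end{proof}

\medskip
Apply the second claim to $s_*$, obtaining $\varepsilon$ and the $0$-point $s^{10}=s_*[e\mapsto\varepsilon]$. Transport along $e$ gives
\begin{align}\label{allr}
  R\cup\{b,u\}\subseteq I(s^{10}).
\end{align}
Apply the first claim to $s^{10}$, obtaining $\mu$ and the $0$-point $s^{00}=s^{10}[m\mapsto\mu]$. Also put $s^{11}=s_*$ and $s^{01}=s_*[m\mapsto\mu]$. Thus the first index refers to $m$, the second to $e$, and $1$ stands for the original value. Let $S^{ij}$ be the sheet of $s^{ij}$.

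\begin{lemma}[Four Sheets Lemma]\label{foule}
The sheets $S^{10}$ and $S^{00}$ are quiet. The sheets $S^{11}$ and $S^{01}$ consist of $0$-points. Every pattern on $S^{01}$ contains $b$, omits $u$ and meets $Z$.
\end{lemma}

\begin{proof}
The point $s^{10}$ is quiet by its choice and (\ref{allr}). Transport along $m$ shows that $s^{00}$ is quiet. By Lemma \ref{shele}, their sheets are quiet.

Suppose $S^{11}$ contains a $1$-point, and choose one, $t$, that differs from $s_*$ in as few inputs as possible. Since $I(s_*)\cap P=\emptyset$, it differs in at least two. Restoring any one of them gives a $0$-point, so $|I(t)\cap P|\geqslant 2$. The $e$-line through $t$ meets $S^{10}$, so $e\in I(t)$. This contradicts A3.

A $1$-point of $S^{01}$ would have $e$ in its pattern because of $S^{00}$, and $m$ because of $S^{11}$. This again contradicts A3.

Transport along $m$ from $s_*$ shows that $I(s^{01})$ contains $b$ and meets $Z$. Transport along $e$ from $s^{00}$ shows that it omits $u$. Lemma \ref{shele} extends these facts to $S^{01}$.
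\end{proof}

\medskip
We now read a structure off $S^{01}$. Write $A_a$ for the value set of $x_a$. For a point $s\in S^{01}$ with values $\alpha_0,\alpha_1,\alpha_2$ on $P$, define
\begin{align*}
  \lambda_a(\alpha_a)=\ell&\iff z_{a,\ell}\in I(s),\\
  E_{a,d}(\alpha_a,\alpha_{a+1})&\iff r_{a,d}\in I(s).
\end{align*}
By transport, the right-hand sides depend only on the values shown on the left. By B2, $\lambda_a$ is a function from $A_a$ to $L$. Every triple of values occurs in the sheet, so B5 and B6 yield, for all $\alpha\in A_a$, $\beta\in A_{a+1}$ and $\gamma\in A_{a+2}$:
\begin{align}
  E_{a,d}(\alpha,\beta)\land E_{a+1,d'}(\beta,\gamma)&\Rightarrow E_{a+2,d''}(\gamma,\alpha) &&\text{if }\{d,d',d''\}=\{0,1,2\},\label{trian}\\
  E_{a,d}(\alpha,\beta)&\Rightarrow(\lambda_a(\alpha),\lambda_{a+1}(\beta))\in H_d &&\text{if }d\in\{0,1\}.\label{match}
\end{align}

\begin{lemma}[Successor Lemma]\label{sucle}
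For all $a$, $d$ and $\alpha\in A_a$, there is $\beta\in A_{a+1}$ with $E_{a,d}(\alpha,\beta)$.
\end{lemma}

\begin{proof}
Let $r=r_{a,d}$. By (\ref{allr}), there is a value $\rho$ such that $t^1=s^{10}[r\mapsto\rho]$ is a $1$-point. Let $t^0=s^{00}[r\mapsto\rho]$, and let $Q^1$ and $Q^0$ be the sheets of $t^1$ and $t^0$. These two sheets differ only in $m$.

Transport along $r$ from the quiet sheets $S^{10}$ and $S^{00}$ shows that the patterns of the $0$-points of $Q^1$ and $Q^0$ are disjoint from $Z$. Hence, if such a point has $b$ in its pattern, its whole sheet is quiet.

We claim that $Q^0$ is not quiet. Otherwise $h(t^0)=0$, and so $r,m\in I(t^1)$. By A4, $Q^1$ contains a $0$-point. Transport along $m$ from $Q^0$ puts $b$ in its pattern. Then $Q^1$ is quiet, although $h(t^1)=1$. This proves the claim, and so no $0$-point of $Q^0$ has $b$ in its pattern.

Every $1$-point of $Q^0$ has $r$ in its pattern, because its $r$-line meets $S^{00}$. By A1 its $x_{a+2}$-line is constant. A line without $1$-points is constant too, so $x_{a+2}$ belongs to no pattern on $Q^0$. Now B4 gives:
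\begin{center}
  $(*)$\quad every $0$-point $t\in Q^0$ with $I(t)\neq\emptyset$ has $x_{a+1}\in I(t)$.
\end{center}

The sheet $Q^0$ contains a $1$-point $t$. Indeed, either $t^0$ is one, or $m\in I(t^0)$ and $(*)$ applies to $t^0$. The point $t[x_a\mapsto\alpha]$ is either a $1$-point, or a $0$-point with $x_a$ in its pattern. Using $(*)$ in the second case, we find a $1$-point of $Q^0$ with $x_a=\alpha$. Let $\beta$ be its value on $x_{a+1}$. The corresponding point of $S^{00}$ has $r$ in its pattern. By transport along $e$, so does the corresponding point of $S^{01}$. This means $E_{a,d}(\alpha,\beta)$.
\end{proof}

\medskip
\begin{proof}
(Theorem \ref{tilth}, Part 2.) We choose $\pi(i,j)\in A_{i+j}$ for $(i,j)\in\BN^2$ such that
\begin{align*}
  E_{i+j,0}(\pi(i,j),\pi(i+1,j))\quad\text{and}\quad E_{i+j,1}(\pi(i,j),\pi(i,j+1)).
\end{align*}
Start with any $\pi(0,0)\in A_0$, and fill both axes by Lemma \ref{sucle}. Suppose that $\alpha=\pi(i,j)$, $\beta=\pi(i+1,j)$ and $\beta'=\pi(i,j+1)$ have been chosen, and let $a=i+j$. Take $\gamma$ with $E_{a+1,1}(\beta,\gamma)$. From $E_{a,0}(\alpha,\beta)$ and (\ref{trian}) we get $E_{a+2,2}(\gamma,\alpha)$. Together with $E_{a,1}(\alpha,\beta')$, a second use of (\ref{trian}) gives $E_{a+1,0}(\beta',\gamma)$. So we may put $\pi(i+1,j+1)=\gamma$.

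By (\ref{match}), the map $(i,j)\mapsto\lambda_{i+j}(\pi(i,j))$ tiles the quadrant. Thus arbitrarily large squares can be tiled, and K\"onig's lemma gives a tiling of $\BZ^2$.
\end{proof}

\medskip
Wang \cite{Wang} allows a variable to be declared the truth value of a proposition. If the outcome is of this kind, we already have undecidability, and hidden inputs do no harm.

\begin{corollary}[Observed Outcome]\label{hidco}
Satisfiability of $\EDL$ is undecidable over factorial models in which $y$ equals the truth value of a fixed proposition $p$, whether or not hidden inputs are allowed.
\end{corollary}

\begin{proof}
Write $p^1=p$ and $p^0=\neg p$, and consider
\begin{align*}
  \G\Big(\bigvee_{(v,I)\text{ legal}}(p^v\land\chi_I)\Big)\land\bigvee_{(v,I)\text{ initial}}(p^v\land\chi_I).
\end{align*}
If $\T$ has a tiling, this formula is satisfiable by Theorem \ref{tilth}(1). If it holds at a world, fix the hidden inputs at their values in that world. This leaves a legal law with an initial point, so $\T$ has a tiling. Now apply Theorem \ref{berth}.
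\end{proof}

\section{Undecidability}\label{undec}

The rules of Definition \ref{legal} refer to the outcome, which a spectrum does not show. With three more inputs we can force the pattern to reveal it. Let $N_\T^+=N_\T\cup\{g_0,g_1,w\}$. The input $w$ will behave like $x_1$ in Subsection \ref{third}.

\begin{definition}[Admissible]
For $J\subseteq N_\T^+$, let $v(J)=1$ if $g_0\in J$, and $v(J)=0$ otherwise. The set $J$ is admissible iff:
\begin{description}
  \item[C1] If $J\cap N_\T\neq\emptyset$, then $w\in J$.
  \item[C2] If $w\in J$, then $J$ contains exactly one of $g_0$ and $g_1$.
  \item[C3] The pair $(v(J),J\cap N_\T)$ is legal.
\end{description}
An admissible set is initial iff the pair in C3 is. A family of subsets of $N_\T^+$ is a candidate for $\T$ iff all its members are admissible and it contains both $\emptyset$ and an initial set.
\end{definition}

\begin{definition}[Lean]
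A law is lean iff its values lie in $\{0,1\}$, at most three of its inputs have more than three values, and all its patterns have size at most $19$.
\end{definition}

\begin{lemma}[Outcome Lemma I]\label{ou1le}
If $\T$ has a tiling, then some candidate for $\T$ is the spectrum of a lean law. If the tiling is periodic, this law can be chosen finite.
\end{lemma}

\begin{proof}
Take $h$ from Theorem \ref{tilth}(1). With $g_0,g_1\in\{0,1\}$ and $w\in\{0,1,2\}$, put
\begin{align*}
  f=g_0\land(g_1\lor F),\qquad F=\begin{cases}w,&w\in\{0,1\},\\ h,&w=2.\end{cases}
\end{align*}
Let $J$ be the pattern of a point. If $(g_0,g_1)\neq(1,0)$, then $J\subseteq\{g_0,g_1\}$, and every such set is admissible.

If $(g_0,g_1)=(1,0)$, then $w\in J$. Moreover, $g_0\in J$ iff $F=1$, and $g_1\in J$ iff $F=0$. So C1 and C2 hold, and $v(J)=F$. The set $J\cap N_\T$ is empty when $w\neq 2$, and is the pattern of $h$ when $w=2$. Hence C3 holds, $|J|\leqslant 19$, and an initial set occurs.

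The pattern $\emptyset$ occurs where $g_0=g_1=w=0$.
\end{proof}

\begin{lemma}[Outcome Lemma II]\label{ou2le}
If some candidate for $\T$ is the spectrum of a law, then $\T$ has a tiling.
\end{lemma}

\begin{proof}
Let $f$ be such a law. For values $\alpha$ of $g_0$ and $\beta$ of $g_1$, the \textit{cell} $(\alpha,\beta)$ is the set of all points with these two values.

First, if $w\notin I(s)$, then the cell of $s$ is constant. Indeed, the $w$-line through $s$ is constant, so by C1 no pattern on it meets $N_\T$. Changing one input of $N_\T$ therefore moves this line to another $w$-line with the same constant value. Finitely many such steps reach every point of the cell. By C2, it follows that a point whose pattern contains both or neither of $g_0,g_1$ lies in a constant cell.

Second, for every $\beta$ there is a constant cell $(\alpha',\beta)$. To see this, take a point $o$ with $I(o)=\emptyset$, and consider the $g_0$-line through $o'=o[g_1\mapsto\beta]$.
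\begin{itemize}
  \item If this line is constant, then $I(o')$ contains neither $g_0$ nor $g_1$.
  \item Otherwise it contains a point $t$ with $f(t)\neq f(o)$. The $g_1$-line through $t$ meets the constant $g_0$-line through $o$, so $I(t)$ contains both $g_0$ and $g_1$.
\end{itemize}
In either case we obtain the required cell. By symmetry, for every $\alpha$ there is a constant cell $(\alpha,\beta')$.

Now let $s_*$ have an initial pattern, and let $(\alpha,\beta)$ be its cell. Choose constant cells $(\alpha',\beta)$ and $(\alpha,\beta')$, with values $c_0$ and $c_1$ respectively. The cell of $s_*$ is not constant, so the pattern of each point $s$ in it contains $w$, and hence exactly one of $g_0,g_1$. If $g_0\notin I(s)$, then $f(s)=c_0$. If $g_0\in I(s)$, then $g_1\notin I(s)$ and $f(s)=c_1$. In short,
\begin{align*}
  f(s)=c_{v(I(s))}\quad\text{throughout the cell of }s_*.
\end{align*}

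Fix $g_0,g_1,w$ at their values in $s_*$, and define a law on $N_\T$ by $h(s)=v(I_f(s))$. Since $I_f(s_*)$ meets $N_\T$, we have $c_0\neq c_1$. So $h$ is a restriction of $f$ up to renaming its two values, and $I_h(s)=I_f(s)\cap N_\T$. By C3, $h$ is legal, and $s_*$ is an initial point of it. Theorem \ref{tilth}(2) finishes the proof.
\end{proof}

\begin{theorem}[Undecidability Theorem]\label{undth}
Consider finite sets $N$ together with families $\F$ of subsets of $N$ of size at most $19$. No algorithm halts on all such instances, accepts every spectrum of a finite lean law, and rejects every family that is not a spectrum. In particular, it is undecidable whether $\F$ is the spectrum of a law, of a finite law, or of a finite lean law.
\end{theorem}

\begin{proof}
Suppose there is such an algorithm. Given $\T$, run it on each of the finitely many candidates for $\T$ whose members have size at most $19$, and accept $\T$ iff one of them is accepted. If $\T$ has a periodic tiling, it is accepted by Lemma \ref{ou1le}. If $\T$ has no tiling, it is rejected by Lemma \ref{ou2le}. This contradicts Theorem \ref{berth}.
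\end{proof}

\begin{corollary}[Axiomatizability]\label{axico}
Satisfiability of $\EDL$ over factorial models is $\Pi^0_1$-complete. The formulae valid over finite factorial models are not recursively enumerable. Both statements already hold for formulae built from the atoms $\D_l(j,y)$ with $j\in N$, Boolean connectives and unnested $\G$.
\end{corollary}

\begin{proof}
By Lemmas \ref{patle}, \ref{ou1le} and \ref{ou2le}, $\T$ has a tiling iff the disjunction of $\sigma_\F$ over all candidates $\F$ for $\T$ is satisfiable. This gives hardness.

For the upper bound, use a first-order language with a sort of worlds and a sort of values. The semantics of $\EDL$ is first-order, since $V$ is finite. Being factorial amounts to two first-order conditions. Worlds of one $\approx$ class that agree on $N$ agree on $y$. And for $s\approx t$ and $j\in N$, some world of their class agrees with $t$ on $j$ and with $s$ on $N\setminus\{j\}$. By the completeness and L\"owenheim--Skolem theorems, unsatisfiability is recursively enumerable.

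The spectra of finite laws are recursively enumerable by exhaustive search. Any other family $\F$ is one for which $\neg\sigma_\F$ is valid over finite factorial models. If these validities were recursively enumerable too, we would contradict Theorem \ref{undth}.
\end{proof}

\begin{corollary}[Number of Values]
Some spectrum is not the spectrum of any finite law. Moreover, there is no computable function $c$ such that every spectrum of a finite law on $n$ inputs is realized with at most $c(n)$ values per input.
\end{corollary}

\begin{proof}
The previous proof shows that the spectra of finite laws and the families which are not spectra are both recursively enumerable. If they covered all families, Theorem \ref{undth} would fail. Given $c$, we could decide finite realizability by trying all laws with at most $c(n)$ values per input and at most $c(n)^n$ outcomes.
\end{proof}

\section{Decidability}\label{decid}

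Our laws need three inputs with unboundedly many values. Two such inputs do not suffice, even with knowledge and with dependencies between arbitrary groups of variables.

\begin{definition}[$\mathrm{Sat}(n,q)$]
An instance consists of $N$, a set of at most $n$ designated inputs, and an $\EDL$ formula. The question is whether the formula is satisfied in a factorial model in which $y$ and all undesignated inputs take their values in $\{0,\ldots,q-1\}$. The problem $\mathrm{FinSat}(n,q)$ asks for a finite such model.
\end{definition}

\begin{theorem}[Boundary Theorem]\label{bouth}
Let $q\geqslant 3$. Each of $\mathrm{Sat}(n,q)$ and $\mathrm{FinSat}(n,q)$ is decidable iff $n\leqslant 2$.
\end{theorem}

For the proof, call a truth assignment to the finitely many atoms $\D_l(X,Y)$ a \textit{description}. In a factorial model, the description of a world is determined by its point and by the law of its class. The \textit{profile} of a law is the set of descriptions of its points.

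\begin{lemma}[Profile Lemma]\label{prole}
Given $N$, $q$ and at most two designated inputs, one can compute the set of profiles of the laws that obey the bound $q$ on $y$ and on the undesignated inputs. The same holds for finite such laws.
\end{lemma}

\begin{proof}
Satisfiability and finite satisfiability are decidable for two-variable first-order logic with counting quantifiers \cite{Counting,Pratt}. We use the familiar reading of two-dimensional ``elsewhere'' operators in that logic, cf.\ \cite{Diff}.

Let the designated inputs be $x_1,x_2$. If there are fewer, omit the unused coordinates below. Fix one of the finitely many choices of value sets for the undesignated inputs. Take unary predicates $A_1,A_2$, and a binary predicate $B_\rho$ for each assignment $\rho$ to the undesignated inputs and $y$. With the two variables $\xi_1,\xi_2$, we can say that $A_1,A_2$ are nonempty and that the $B_\rho\subseteq A_1\times A_2$ together form the graph of a law with the chosen value sets.

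For a formula $\psi(\xi_1,\xi_2)$, put
\begin{align*}
  \lr{i}\psi=\big(\psi\land\exists^{\geqslant 2}\xi_i(A_i(\xi_i)\land\psi)\big)\lor\big(\neg\psi\land\exists\xi_i(A_i(\xi_i)\land\psi)\big).
\end{align*}
On $A_1\times A_2$, this says that $\psi$ holds for some other value of $x_i$.

Let $W\subseteq N\cup\{y\}$. Form the disjunction of those $B_{\rho'}(\xi_1,\xi_2)$ for which $\rho'$ differs from $\rho$ exactly on $W\setminus\{x_1,x_2\}$, and prefix it with $\lr{i}$ for each $x_i\in W$. The result says that some element of the graph differs from $(\xi_1,\xi_2,\rho)$ exactly on $W$. The atom $\D_l(X,Y)$ is the disjunction of these statements over the sets $W\subseteq X\cup Y$ that meet both $X$ and $Y$.

So having a given profile is expressed by a two-variable sentence with counting. It remains to test each of the finitely many sets of descriptions.
\end{proof}

\medskip
\begin{proof}
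(Theorem \ref{bouth}.) For $n\geqslant 3$, a decision procedure applied to $\sigma_\F$, with every possible choice of designated inputs, would contradict Theorem \ref{undth}.

Let $n\leqslant 2$, let $\varphi$ be the given formula, and let $\Pi$ be the appropriate set of profiles from Lemma \ref{prole}. Eliminate $\D_g$, treat the atoms $\D_l(X,Y)$ as propositions, and identify each description with a conjunction of literals. Put
\begin{align*}
  \theta=\bigvee_{\Gamma\in\Pi}\Big(\G\bigvee_{\gamma\in\Gamma}\gamma\land\bigwedge_{\gamma\in\Gamma}\neg\G\neg\gamma\Big).
\end{align*}
We claim that the instance is positive iff $\varphi$ is satisfied in a Kripke model with two equivalence relations in which $\theta$ holds everywhere. This condition is decidable, because the usual S5 filtration \cite{Blackburn} through the subformulae of $\varphi$ and $\theta$ reduces such a model to one of computably bounded size.

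A factorial model of the required kind is such a Kripke model. Conversely, take a finite such Kripke model. By $\theta$, the descriptions in each $\approx$ class form a member of $\Pi$. Choose for the class a law with this profile which obeys the bounds, and which is finite in the case of $\mathrm{FinSat}$.

The new worlds are the pairs $(t,s)$, where $t$ is an old world and $s$ is a point of the law of its class with the same description as $t$. The relations and the propositions are inherited from the first component. The values of the variables are given by $s$ and the law. Every old world occurs in some pair, and so does every point of the law of each class. Hence the new model is factorial, and the atoms $\D_l(X,Y)$ have the intended truth values. By induction, $(t,s)$ satisfies the same formulae as $t$.
\end{proof}

\section{Conclusions and Future Work}\label{concl}

We have shown that the consistency of a complete qualitative report on one-input-at-a-time experiments is undecidable, even when it concerns a single two-valued outcome that never responds to more than $19$ inputs at one setting. Consequently, local partial dependency has no recursive axiomatization over finite factorial models. When the outcome and the remaining inputs are bounded by some $q\geqslant 3$, decidability ends exactly at three unbounded inputs.

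We have not tried to optimize the number $19$, and we do not know the least pattern size at which the spectrum problem becomes undecidable. The exact complexity of the decidable cases of Theorem \ref{bouth} is also left open. Finally, our laws are discrete. It would be interesting to know which families are the spectra of continuous laws with real inputs.

\end{document}
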